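# Harm Bounds Cap the Welfare of Strategyproof Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

When utilities are linear in fixed features, an alignment mechanism can be made strategyproof, or it can be made to bound the harm to each person. We determine the cost of requiring both. Consider any measurable strategyproof mechanism that limits the loss of each of $N$ agents to an $\epsilon$ fraction of their best attainable welfare, and any query distribution spanning $k$ dimensions. For every fixed $\rho\in(0,1)$, there is a profile in which each agent's ideal model gives every other agent a $\rho$ fraction of their best welfare, yet the mechanism obtains at most an $\epsilon+O(N^{-c}+e^{-ck})$ fraction of the optimum, where $c=c(\rho)>0$. On such profiles, either requirement alone permits a $\rho$ fraction, and both together permit $\rho\epsilon$. For $\epsilon=0$ and $k\gg\log N$, the best guarantee over all query distributions is $N^{-(1-\rho)/\rho+o(1)}$. We also characterize the strategyproof, unanimous, harm-free mechanisms for finitely many queries and at least three agents: they follow a fixed default on each query unless everyone agrees. Among polytopes of outcomes, only zonotopes admit such a mechanism.

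## 1 Introduction

A designer who aligns one model to many people would like two guarantees. Nobody should gain by lying about their preferences, and nobody should end up much worse off than under a neutral baseline.

Wojtowicz, Si, Doshi-Velez and Procaccia (2026), henceforth WSDP, show how to obtain each guarantee when utilities are linear in fixed features. They summarize a model by its *impact vector* and prove that the feasible impacts form a zonotope. Holding a monotone vote on every query is then strategyproof, and a harm bound is a linear constraint on welfare maximization. They treat the two guarantees separately.

There is a simple way to have both. Follow the agents on any query where they all agree, and otherwise bias a coin only slightly toward the winning side. This looks wasteful. One dissenter erases most of the gain from a query, even if she is amply compensated on other queries. A harm bound constrains only her total welfare, and strategyproof mechanisms can bundle queries and respond to intensities, so one might expect to do much better. We show that this is impossible:

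> *With many agents and many features, the fraction of optimal welfare that a strategyproof mechanism can guarantee is essentially no larger than the fraction of harm it permits, even on populations that almost agree.*

**Contributions:** Theorem 1 in Section 4 is our main result. It proves this bound for every query distribution and all measurable strategyproof mechanisms, without assuming unanimity, anonymity or ordinality. It is tight up to a factor that tends to one as agreement increases. For correlated Gaussian populations with equal welfare weights, Theorem 2 identifies an exactly optimal mechanism at every harm level. In Section 5, Theorem 3 characterizes the strategyproof, unanimous, harm-free mechanisms for finitely many queries and $N\ge3$. Corollary 1 extends this characterization to WSDP's absolute floors, public-spirit constraints and externality bounds. Proposition 3 determines when their voting-by-issues rules are the only strategyproof and unanimous mechanisms.

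## 2 Related Work

**Lower Bounds for Alignment.** WSDP (Proposition 3) show that random dictatorships have unbounded distortion, using a population whose strong preferences cancel. Kleine Buening et al. (2025) show that strategyproof RLHF can lose a factor equal to the number of labelers. Gölz et al. (2025) bound the distortion caused by comparison feedback. None of these bounds involves a harm constraint. Ours holds with full preference reports, on populations that nearly agree and have nearly equal stakes.

**Strategyproofness with a Status Quo.** Individual rationality leads to posted prices in bilateral trade (Hagerty and Rogerson, 1987) and to prespecified trading proportions in exchange (Barberà and Jackson, 1995). On an unrestricted domain, it leaves a deterministic rule one alternative besides the status quo (Guo et al., 2016). Theorem 3 is a counterpart for randomized public decisions with linear utilities. Mailath and Postlewaite (1990) show that participation constraints can defeat a single public project in a large population. Linking many independent decisions overcomes Bayesian incentive constraints (Jackson and Sonnenschein, 2007). Our bound limits what linking can do in dominant strategies.

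**Structure of Strategyproof Rules.** Voting by issues goes back to Barberà et al. (1991). Unanimity is known to make preference intensities irrelevant for lotteries (Hylland, 1980) and for independent binary decisions (Hortala-Vallve, 2007). We need this for all polytopes. Our proof uses a shear invariance that Chen and Wang (2026a, Lemma 4) established for two agents on a strictly convex body. Chen and Wang (2026b) study truthful randomization on the sphere. Our wall-crossing argument follows Gibbard (1977) and Farace (2026), and Farace's Theorem 1(c) is an ordinal analogue of Proposition 3. The exponent in Theorem 1 also governs non-interactive correlation distillation (Mossel et al., 2006).

## 3 Preliminaries

### 3.1 Impact and Welfare

A deployment query is a nonzero random vector $\alpha\in\mathbb R^k$, the feature difference between two responses. We assume that $\mathbb E\|\alpha\|<\infty$ and that the support of $\alpha$ spans $\mathbb R^k$. WSDP take the support to be finite, as we do in Section 5. The impact space and its support function are
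$$\bar\Psi=\{\mathbb E[t(\alpha)\alpha]:|t|\le\tfrac12\},\qquad h(x)=\tfrac12\mathbb E|\alpha^\top x|.$$

Agent $n\in[N]$ has a type $\theta_n\in\mathbb R^k$ and receives welfare $\theta_n^\top\psi$ from impact $\psi$. The impact $0$ corresponds to flipping a fair coin on every query. A type $x$ is *generic* if $\Pr[\alpha^\top x=0]=0$, which holds for almost every $x$. Its ideal impact is then $\psi^\star(x)=\frac12\mathbb E[\operatorname{sign}(\alpha^\top x)\alpha]$, which is worth $h(x)$ to it.

For welfare weights $w\in\Delta_N$, let $\bar\theta=\sum_nw_n\theta_n$. Utilitarian welfare is $U(\psi)=\bar\theta^\top\psi$, and its maximum is $U^\star=h(\bar\theta)$.

### 3.2 Mechanisms and Harm Floors

Randomization matters only through the expected impact. A **mechanism** is therefore a map $\mu$ from profiles of generic types to $\bar\Psi$, which we always take to be Borel measurable.

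**Definition 1.** A mechanism is

- **strategyproof** if $\theta_n^\top\mu(\theta)\ge\theta_n^\top\mu(\theta_n',\theta_{-n})$ for all $\theta,n,\theta_n'$;
- **unanimous** if $\mu(x,\dots,x)=\psi^\star(x)$ for all $x$;
- **$\epsilon$-safe**, for $\epsilon\in[0,1]$, if $\theta_n^\top\mu(\theta)\ge-\epsilon h(\theta_n)$ for all $\theta,n$;
- **harm-free** relative to $\psi_0$ if $\theta_n^\top(\mu(\theta)-\psi_0)\ge0$ for all $\theta,n$.

Being $\epsilon$-safe is floor (iii) in Section 6 of WSDP.

An aggregator $f:\{\pm1\}^N\to[-1,1]$ defines the voting rule
$$\mu_f(\theta)=\tfrac12\,\mathbb E\big[f(\operatorname{sign}\alpha^\top\theta_1,\dots,\operatorname{sign}\alpha^\top\theta_N)\,\alpha\big].$$
If $f$ is nondecreasing, truthful voting is optimal on every query, so $\mu_f$ is strategyproof (WSDP, Theorem 2). If $s_nf(s)\ge-\epsilon$ for all $s$ and $n$, then $\mu_f$ is $\epsilon$-safe.

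A vote $s$ is *split* if its entries are not all equal. **Damped majority** sets $f(\pm\mathbf 1)=\pm1$, and $f(s)=\epsilon\operatorname{sign}(\sum_ns_n)$ on split votes. It is strategyproof, unanimous and $\epsilon$-safe. The case $\epsilon=0$ is the **consensus rule**.

## 4 Harm Floors Cap Strategyproof Welfare

A harm floor is naturally costly when interests conflict. To isolate the cost of incentives, we evaluate mechanisms on populations that nearly agree.

**Definition 2.** A profile is **$\rho$-cohesive** if $\theta_n^\top\psi^\star(\theta_m)\ge\rho\,h(\theta_n)$ for all $n,m$. Let $G(\epsilon,\rho)$ be the supremum, over strategyproof $\epsilon$-safe mechanisms $\mu$, of the infimum of $U(\mu(\theta))/U^\star$ over $\rho$-cohesive profiles.

On a $\rho$-cohesive profile, any agent's ideal impact harms nobody and has welfare at least $\rho\sum_nw_nh(\theta_n)\ge\rho U^\star$. Random dictatorship, which is strategyproof, therefore attains $\rho U^\star$. So does WSDP's harm-bounded program, even with $\epsilon=0$.

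**Theorem 1.** *Fix $\rho\in(0,1)$.*

1. *There are $c,C>0$, depending only on $\rho$, such that for all $N,k,w,\epsilon$ and every query distribution,*
$$\rho\,\epsilon\;\le\;G(\epsilon,\rho)\;\le\;\epsilon+C\big(N^{-c}+e^{-ck}\big).$$
2. *If $N\to\infty$ and $k/\log N\to\infty$, then $G(0,\rho)\le N^{-(1-\rho)/\rho+o(1)}$, uniformly over weights and query distributions. For standard Gaussian queries, the consensus rule attains this rate.*

Thus, when $N$ and $k$ are large, a strategyproof mechanism that caps harm at 5% can guarantee only about 5% of the optimum. This remains true when every person's favorite model gives everyone else 99% of their best welfare.

### 4.1 The Exact Frontier for Gaussian Populations

Let $\mathcal P_\rho$ be the law of the profile $\theta_n=\sqrt\rho\,g_0+\sqrt{1-\rho}\,g_n$, where the $g_i$ are independent standard Gaussian vectors in $\mathbb R^k$. Let $X_n=\sqrt\rho\,Y+\sqrt{1-\rho}\,Z_n$ be its one-dimensional version, and let $A$ be the event that all the $X_n$ have the same sign. Define
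$$\kappa=\mathbb E|X_1|=\sqrt{2/\pi},\qquad c_N(\rho)=\mathbb E\big[|X_1|\mathbf 1_A\big]/\kappa .$$

The main step shows that, on these populations, neither bundling nor intensities can soften a harm floor.

**Lemma 1.** *For every strategyproof $\epsilon$-safe mechanism $\mu$ there is an aggregator $f$, with $|f|\le\epsilon$ on all split votes, such that $\mathbb E[\theta_n^\top\mu(\theta)]=\mathbb E[\theta_n^\top\mu_f(\theta)]$ under $\mathcal P_\rho$ for all $n$ and all $\rho\in(0,1)$.*

To prove this, we average $\mu$ over rotations and show by a dimension count that the average is a voting rule. We then evaluate that rule on profiles with exactly opposed agents. The floor at those profiles limits its response to every split vote.

**Theorem 2.** *Fix $\rho\in(0,1)$, any query distribution and any weights. Under $\mathcal P_\rho$, every strategyproof $\epsilon$-safe mechanism satisfies*
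$$\frac{\mathbb E\,U(\mu(\theta))}{\mathbb E\,U^\star}\le\epsilon+(1-\epsilon)\frac{c_N(\rho)}{\sqrt\rho},\qquad\text{where }c_N(\rho)=N^{-(1-\rho)/\rho+o(1)}.$$
*For equal weights, damped majority maximizes this ratio for every $N$, and the maximum tends to $\epsilon$ as $N\to\infty$.*

The second term is small at realistic population sizes. Appendix A shows that $c_N(\frac12)\le\sqrt{2\pi\log(N+1)}/N$. For $\rho=\frac12$ and the values $N=2387$, $\epsilon=0.05$ used in WSDP's experiments, the bound is below $5.4\%$.

### 4.2 From Gaussian Populations to Cohesive Profiles

After a suitable change of coordinates, Gaussian profiles in high dimension are cohesive with high probability. This gives the quantitative form of Theorem 1.

**Proposition 1.** *Let $0<3\eta<\rho<1$ and $1\le M\le N$. For every query distribution, all weights and every strategyproof $\epsilon$-safe mechanism, there is a $(\rho-3\eta)$-cohesive profile with $|h(\theta_n)-1|\le\eta$ for all $n$ at which*
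$$\frac{U(\mu(\theta))}{U^\star}\le\epsilon+\frac{c_M(\rho)}{\sqrt\rho}+4M e^{-k\eta^2/(2\pi)} .$$

## 5 Harm-Free Alignment Requires Consensus

We now suppose there are finitely many queries. After merging parallel ones, we can write $\bar\Psi=\sum_z[-\frac12,\frac12]\,a_z$ with pairwise nonparallel vectors $a_z$. Let $s_{z,n}=\operatorname{sign}(a_z^\top\theta_n)$. A **voting-by-issues** mechanism has the form $\frac12\sum_zf_z(s_z)a_z$, where each aggregator $f_z$ is nondecreasing and $f_z(\pm\mathbf 1)=\pm1$.

**Definition 3.** A **default** is a vector $t$ with entries $t_z\in[-\frac12,\frac12]$, and its impact is $\sum_zt_za_z$. **Consensus with default $t$** is the voting-by-issues mechanism with $f_z=2t_z$ on all split votes.

Strategyproofness, unanimity and harm-freeness also make sense when $\bar\Psi$ is replaced by an arbitrary polytope. A type is then generic if it is orthogonal to no edge.

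**Theorem 3.** *Let $N\ge3$.*

1. *A mechanism is strategyproof, unanimous and harm-free relative to $\psi_0\in\bar\Psi$ if and only if it is consensus with a default whose impact is $\psi_0$.*
2. *A full-dimensional polytope $P$ admits a mechanism with these three properties, relative to a given $\psi_0\in P$, if and only if $P$ is a zonotope.*

*Both statements fail for $N=2$.*

Part 1 says that protecting each agent's total welfare forces a separate veto on every query. Part 2 shows that the zonotope structure identified by WSDP is exactly what makes the three properties compatible on a polytope.

Several other welfare constraints of WSDP look weaker than harm-freeness. Under strategyproofness they are not.

**Proposition 2.** *Let $\mu$ be strategyproof, and suppose that $\sum_m\lambda_m\theta_m^\top(\mu(\theta)-\psi_0)\ge-b$ at all profiles, for constants $\lambda\in\mathbb R^N$ and $b\in\mathbb R$. If $\lambda_n>0$, then $\theta_n^\top(\mu(\theta)-\psi_0)\ge0$ at all profiles.*

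**Corollary 1.** *Let $N\ge3$ and $w_n>0$ for all $n$. Suppose a strategyproof, unanimous mechanism satisfies one of the following at all profiles, with constants that do not depend on the reports:*

- *an absolute floor $\theta_n^\top(\mu-\psi_0)\ge-b_n$ for every $n$;*
- *public spirit, $(\gamma\bar\theta+(1-\gamma)\theta_n)^\top(\mu-\psi_0)\ge0$ for every $n$, where $\gamma\in[0,1]$;*
- *an externality bound $\sum_{m\ne n}w_m\theta_m^\top(\mu-\psi_0)\ge-b_n$ for every $n$;*
- *a floor on total welfare, $U(\mu)\ge U(\psi_0)-b$.*

*Then it is consensus with a default whose impact is $\psi_0$.*

Theorem 3 does not follow from a reduction to voting by issues, because other strategyproof and unanimous mechanisms can exist.

**Proposition 3.** *Let $N\ge2$. Every strategyproof and unanimous mechanism is a voting-by-issues mechanism if and only if no three of the vectors $a_z$ are linearly dependent.*

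The condition fails whenever deployment includes all three comparisons among three responses with affinely independent features.

## 6 Limitations and Discussion

**Limitations.** We assume measurability, exact strategyproofness and a floor that holds at every profile. The last assumption matters: the loss on cohesive populations comes from guarantees owed to divided ones. Theorem 1(1) leaves a factor of $\rho$ between its leading terms, and we have not optimized $c$. Theorem 3 needs unanimity and does not classify $\epsilon$-safe mechanisms for $\epsilon>0$. Proposition 2 uses the fact that reported intensities are unbounded, as they are in WSDP. We make no claim about their datasets.

**Discussion.** A harm-bounded program protects a dissenter by compensating her on other queries. Our results show that, for large populations in high dimension, a strategyproof mechanism cannot improve its worst-case guarantee much in this way. A designer who wants both low harm and high welfare has to relax the incentive requirement, restrict the possible reports, or introduce transfers. How quickly the cap rises under approximate strategyproofness remains open.

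## A Proofs for Section 4

We extend mechanisms by zero to nongeneric profiles, which form a null set. We write $\partial_{n,i}$ for the derivative in coordinate $i$ of $\theta_n$, and $\nabla_n=(\partial_{n,i})_i$.

**Lemma 2.** *A bounded strategyproof mechanism satisfies, as distributions on $\mathbb R^{N\times k}$ and for all $n,i,j$,*
$$\partial_{n,i}\mu_j=\partial_{n,j}\mu_i,\qquad(\theta_n^\top\nabla_n)\mu=0.\tag{1}$$

*Proof.* Fix generic $\theta_{-n}$ and let $V(x)=\sup_{\theta_n'}x^\top\mu(\theta_n',\theta_{-n})$. This function is finite, convex and positively homogeneous. By strategyproofness, $\mu(x,\theta_{-n})$ is a subgradient of $V$ at every generic $x$, so it equals $\nabla V(x)$ almost everywhere. A gradient has a symmetric distributional Jacobian, and $\nabla V$ is homogeneous of degree zero. Integrating over $\theta_{-n}$ gives (1). ∎

### A.1 Reduction to Voting

*Proof of Lemma 1.* Let $\mathcal V$ be the vector space of bounded measurable maps $F:\mathbb R^{N\times k}\to\mathbb R^k$, modulo null sets, that satisfy (1) and obey $F(R\theta_1,\dots,R\theta_N)=RF(\theta)$ for all $R\in O(k)$.

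**Step 1: $\dim\mathcal V\le2^{N-1}$.** For a tempered distribution $D$, let $\langle D\rangle$ be its pairing with the standard Gaussian density on $\mathbb R^{N\times k}$. For $F\in\mathcal V$ and $\beta\in\mathbb Z_{\ge0}^N$, define
$$T_\beta=\langle\nabla_1^{\beta_1}\cdots\nabla_N^{\beta_N}F\rangle ,$$
a tensor on $\mathbb R^k$ of order $p=|\beta|+1$. The entries of these tensors are the Hermite coefficients of $F$, so they determine $F$.

By the first identity in (1), any derivative index of $T_\beta$ can be exchanged with the output index. These transpositions generate all permutations, so $T_\beta$ is symmetric. It is also $O(k)$-invariant. Hence
$$T_\beta(x,\dots,x)=t_\beta\|x\|^p$$
for a scalar $t_\beta$ that determines $T_\beta$, and $t_\beta=0$ when $|\beta|$ is even.

Differentiating the second identity in (1) gives $(\theta_n^\top\nabla_n+\beta_n)\nabla^\beta F=0$. Gaussian integration by parts gives $\langle\theta_{n,i}D\rangle=\langle\partial_{n,i}D\rangle$. Together they yield
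$$\operatorname{tr}T_{\beta+2e_n}=-\beta_nT_\beta,$$
where the trace contracts two indices.

For odd $|\beta|$, the Laplacian of $T_{\beta+2e_n}(x,\dots,x)$ equals $(p+2)(p+1)(\operatorname{tr}T_{\beta+2e_n})(x,\dots,x)$. The Laplacian of $\|x\|^{p+2}$ is $(p+2)(p+k)\|x\|^p$. Therefore
$$t_{\beta+2e_n}=-\frac{p+1}{p+k}\,\beta_n\,t_\beta .$$
So $F$ is determined by the $2^{N-1}$ numbers $t_\beta$ with $\beta\in\{0,1\}^N$ and $|\beta|$ odd.

**Step 2: $\mathcal V$ consists of voting rules.** Let $R$ be Haar-distributed on $O(k)$ and independent of $\alpha$. The query $\tilde\alpha=R^\top\alpha$ is rotation-invariant, so
$$\mathbb E_R\,h(Rx)=\tfrac12\mathbb E|\tilde\alpha^\top x|=\omega\|x\|$$
for some $\omega>0$. For odd $f:\{\pm1\}^N\to\mathbb R$, define $\nu_f$ like $\mu_f$, with $\tilde\alpha$ in place of $\alpha$.

The map $\nu_f$ is bounded and equivariant. It satisfies (1) by Lemma 2, because $f$ is a difference of nondecreasing functions. By dominated convergence, it is continuous on profiles of nonzero types. For a unit vector $u$ and $s\in\{\pm1\}^N$,
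$$\nu_f(s_1u,\dots,s_Nu)=f(s)\cdot\tfrac12\mathbb E[\operatorname{sign}(\tilde\alpha^\top u)\tilde\alpha]=f(s)\,\omega u.\tag{2}$$
Thus $f\mapsto\nu_f$ is an injective linear map into $\mathcal V$. The odd functions form a space of dimension $2^{N-1}$, so by Step 1 this map is onto.

**Step 3: the floor constrains the aggregator.** Let $\tilde\mu(\theta)=\mathbb E_R[R^\top\mu(R\theta)]$. The identities (1) are linear and preserved by rotations, so $\tilde\mu\in\mathcal V$. Hence $\tilde\mu=\nu_f$ almost everywhere, for some odd $f$.

Averaging $-\epsilon h(R\theta_n)\le(R\theta_n)^\top\mu(R\theta)\le h(R\theta_n)$ over $R$ gives
$$-\epsilon\omega\|\theta_n\|\le\theta_n^\top\nu_f(\theta)\le\omega\|\theta_n\|$$
almost everywhere. By continuity, this holds at all profiles of nonzero types. Now (2) gives $-\epsilon\le s_nf(s)\le1$ for all $s$ and $n$. Hence $|f|\le1$, and $|f(s)|\le\epsilon$ whenever $s$ contains both signs.

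**Step 4: welfare is preserved.** The law $\mathcal P_\rho$ is rotation-invariant and has a density, so $\mathbb E[\theta_n^\top\mu]=\mathbb E[\theta_n^\top\nu_f]$. For fixed $\alpha$, the vector $(\alpha^\top\theta_m/\|\alpha\|)_m$ is distributed as $X$. For any aggregator $f$, this gives
$$\mathbb E[\theta_n^\top\mu_f]=\tfrac12\mathbb E\|\alpha\|\cdot\mathbb E[X_nf(\operatorname{sign}X)].\tag{3}$$
The same formula holds for $\nu_f$, since $\|\tilde\alpha\|=\|\alpha\|$. ∎

### A.2 The Gaussian Frontier

*Proof of Theorem 2.* Let $\bar X=\sum_nw_nX_n$. Its standard deviation is $\sigma=\sqrt{\rho+(1-\rho)\|w\|^2}\ge\sqrt\rho$, and $\mathbb EU^\star=\frac12\mathbb E\|\alpha\|\,\kappa\sigma$. By Lemma 1 and (3),
$$\frac{\mathbb EU(\mu)}{\mathbb EU^\star}=\frac{\mathbb E[\bar Xf(\operatorname{sign}X)]}{\kappa\sigma},\qquad|f(\operatorname{sign}X)|\le\epsilon+(1-\epsilon)\mathbf 1_A.\tag{4}$$
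On $A$ we have $|\bar X|=\sum_nw_n|X_n|$. The ratio is therefore at most $\epsilon+(1-\epsilon)c_N(\rho)/\sigma$.

**Optimality.** Suppose the weights are equal. Put $a=\sqrt{\rho/(1-\rho)}$ and let $\Phi$ be the normal distribution function. The conditional mean $\mathbb E[Y\mid X]$ is a positive multiple of $\bar X$. So, if $s$ has $j$ positive entries, $\mathbb E[\bar X\,\mathbf 1\{\operatorname{sign}X=s\}]$ has the sign of
$$\mathbb E\big[Y\,\Phi(aY)^j\,\Phi(-aY)^{N-j}\big].$$
Pairing $Y=y$ with $Y=-y$ shows that this is the sign of $2j-N$. Damped majority therefore maximizes (4) separately at every $s$.

As $N\to\infty$, the majority vote converges almost surely to $\operatorname{sign}Y$. Hence $\mathbb E[X_1\operatorname{sign}(\sum_n\operatorname{sign}X_n)]\to\kappa\sqrt\rho$. Also $\sigma\to\sqrt\rho$ and $\Pr[A]\to0$, so the optimal ratio tends to $\epsilon$.

**Asymptotics of $c_N$.** Fix $\tau\in(0,1)$ and put $y_\pm=(1\pm\tau)\sqrt{2\log N}/a$. Then $\Pr[Y\ge y_\pm]=N^{-(1\pm\tau)^2/a^2+o(1)}$.

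Given $Y\ge y_+$, a union bound shows that all the $X_n$ exceed $1$ with probability $1-o(1)$. Thus $\kappa c_N\ge(1-o(1))\Pr[Y\ge y_+]$.

Given $Y\le y_-$, all the $X_n$ are positive with probability at most $\Phi(ay_-)^N\le\exp(-N^{\tau-o(1)})$. Thus $\Pr[A]\le2\Pr[Y\ge y_-]+2\exp(-N^{\tau-o(1)})$. Moreover,
$$\kappa c_N\le\Pr[A]\log N+\mathbb E\big[|X_1|\,\mathbf 1\{|X_1|>\log N\}\big],$$
and the last term decays faster than any power of $N$. Letting $\tau\to0$ gives the exponent $1/a^2=(1-\rho)/\rho$. ∎

For the numerical example, realize the case $\rho=\frac12$ as $X_n=(Z_0-Z_n)/\sqrt2$. All the $X_n$ are positive when $Z_0$ is the largest of the $N+1$ variables. Given this event, $Z_0$ has mean $m=\mathbb E\max_iZ_i\le\sqrt{2\log(N+1)}$. By symmetry, $Z_1$ then has mean $-m/N$. Hence $c_N(\frac12)=\sqrt\pi\,m/N$.

### A.3 Cohesive Profiles

*Proof of Proposition 1.* **Merging agents.** Partition the agents into $M$ nonempty blocks and give all members of a block the same type. The resulting $M$-agent mechanism is $\epsilon$-safe. It is also strategyproof: if the members switch to a false report one at a time, no switch raises their common utility. Give each block the total weight of its members. We may now assume $N=M$.

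**Choosing coordinates.** For invertible $B$, the substitution $\alpha\mapsto B\alpha$, $\psi\mapsto B\psi$, $\theta_n\mapsto B^{-\top}\theta_n$ preserves the problem. Following Lewis (1978), choose $B$ to maximize $|\det B|$ on the compact set $\{B:\mathbb E\|B\alpha\|\le1\}$. In the new coordinates, the identity matrix maximizes $\log|\det B|-k\log\mathbb E\|B\alpha\|$. The first-order condition is
$$\mathbb E\big[\alpha\alpha^\top/\|\alpha\|\big]=\frac{\mathbb E\|\alpha\|}{k}\,I .$$

Rescale so that $\frac12\mathbb E\|\alpha\|=1/\kappa$. Then $\mathbb Eh(g)=1$ for a standard Gaussian $g$, and Cauchy–Schwarz gives
$$h(x)\le\tfrac12\sqrt{\mathbb E\|\alpha\|}\,\sqrt{\mathbb E\big[(\alpha^\top x)^2/\|\alpha\|\big]}=L\|x\|,\qquad L=\sqrt{\pi/(2k)}.$$
So $h$ is $L$-Lipschitz, and every impact has norm at most $L$.

**Cohesion is likely.** Draw $\theta$ from $\mathcal P_\rho$. An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $\eta$ with probability at most $2e^{-\eta^2/(2L^2)}$. Hence
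$$\Pr\big[|h(\theta_n)-1|>\eta\big]\le2e^{-k\eta^2/\pi}.$$
For $n\ne m$, write $\theta_n=\rho\theta_m+\sqrt{1-\rho^2}\,g$, with $g$ standard Gaussian and independent of $\theta_m$. Given $\theta_m$, the variable $\theta_n^\top\psi^\star(\theta_m)-\rho h(\theta_m)$ is centered Gaussian with variance at most $L^2$. It falls below $-\eta$ with probability at most $e^{-k\eta^2/\pi}$.

Let $E$ be the union of all these bad events, so that $\Pr[E]\le2M^2e^{-k\eta^2/\pi}$. Outside $E$,
$$\theta_n^\top\psi^\star(\theta_m)\ge\rho-2\eta\ge(\rho-3\eta)h(\theta_n),$$
and the profile is $(\rho-3\eta)$-cohesive.

**Some cohesive profile is bad.** Put $r=\epsilon+c_M(\rho)/\sqrt\rho$ and $\xi=4Me^{-k\eta^2/(2\pi)}$. If $r+\xi\ge1$, any profile of identical generic types with $h=1$ proves the claim.

Otherwise, suppose that $U(\mu)>(r+\xi)U^\star$ at every generic profile outside $E$. Since $U(\mu)\ge-U^\star$ always,
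$$U(\mu)-rU^\star\ge\xi U^\star-2U^\star\mathbf 1_E\quad\text{almost surely.}$$
By Theorem 2, the left side has nonpositive expectation. Minkowski's inequality, applied to $U^\star=\frac12\mathbb E_\alpha|\alpha^\top\bar\theta|$, gives $\|U^\star\|_{L^2}\le\sqrt{\pi/2}\;\mathbb EU^\star$. Cauchy–Schwarz now yields
$$\xi\le\sqrt{2\pi\Pr[E]}\le2\sqrt\pi\,Me^{-k\eta^2/(2\pi)}<\xi,$$
a contradiction. ∎

*Proof of Theorem 1.* (1) The mechanism $\frac\epsilon N\sum_m\psi^\star(\theta_m)$ is strategyproof and $\epsilon$-safe. On a $\rho$-cohesive profile it gives agent $n$ at least $\rho\epsilon\,h(\theta_n)$, which proves the lower bound.

For the upper bound, apply Proposition 1 with $\rho'=(1+\rho)/2$ in place of $\rho$, and with
$$\eta=(1-\rho)/6,\qquad M=\min\{N,\lfloor e^{k\eta^2/(4\pi)}\rfloor\}.$$
Then $\rho'-3\eta=\rho$. The last term of the bound is at most $4e^{-k\eta^2/(4\pi)}$. By Theorem 2, $c_M(\rho')$ is at most a constant times a negative power of $M$, both depending only on $\rho$.

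(2) Apply Proposition 1 with $\rho+3\eta$ in place of $\rho$ and with $M=N$. For fixed small $\eta$, the last term decays faster than any power of $N$. Letting $\eta\to0$ gives the upper bound.

For standard Gaussian queries, $\psi^\star(x)$ is a fixed multiple of $x/\|x\|$. A profile is therefore $\rho$-cohesive exactly when the unit-variance Gaussians $X_n'=\alpha^\top\theta_n/\|\theta_n\|$ have pairwise correlations at least $\rho$. Under the consensus rule,
$$\frac{\theta_n^\top\mu(\theta)}{h(\theta_n)}=\frac2\kappa\int_0^\infty\Pr\big[X_n'>y\text{ and }X_m'>0\text{ for all }m\big]\,dy .$$
By Slepian's (1962) inequality, for centered Gaussians with unit variances, the probability of exceeding given thresholds in all coordinates is nondecreasing in the correlations. The right side is thus at least $c_N(\rho)$, and so $U(\mu)\ge c_N(\rho)U^\star$. ∎

## B Proofs for Section 5

Let $P\subset\mathbb R^k$ be a full-dimensional polytope, and let the vectors $a_z$ represent its distinct edge directions. For $P=\bar\Psi$, we take the vectors of Section 5. The hyperplanes $a_z^\perp$ divide the generic types into open *chambers*. A *$z$-wall* is a common facet of two chambers that lies in $a_z^\perp$.

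### B.1 Unanimity Makes the Problem Finite

**Lemma 3.** *A strategyproof, unanimous mechanism on $P$ depends only on the agents' ideal vertices. In particular, it depends only on their chambers.*

*Proof.* Let $C_v$ be the open convex cone of types whose unique ideal point is the vertex $v$. If all types lie in $C_v$, the outcome is $v$. To see this, start from $(\theta_1,\dots,\theta_1)$ and restore the true types one at a time. Each agent could keep her unique ideal $v$ by not switching, so the outcome stays at $v$. Hence $\nabla_m\mu=0$ on $C_v^N$ for every $m$.

Next we prove the shear invariance, which for two agents is due to Chen and Wang (2026a). For $n\ne m$, the first identity in (1) makes $\partial_{n,i}\partial_{m,j}\mu_l$ symmetric in $i,j,l$. The second identity then gives
$$\sum_i\theta_{m,i}\,\partial_{n,i}\partial_{m,j}\mu_l=\partial_{n,j}\sum_i\theta_{m,i}\,\partial_{m,i}\mu_l=0 .$$
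So the distribution $\nabla_m\mu$ is annihilated by the vector field $\sum_{n\ne m}\theta_m^\top\nabla_n$. It is therefore invariant under the flow of this field, which fixes $\theta_m$ and sends each other $\theta_n$ to $\theta_n+\tau\theta_m$.

For large $\tau$, this flow carries any compact subset of $\{\theta:\theta_m\in C_v\}$ into $C_v^N$. Hence $\nabla_m\mu=0$ on $\{\theta:\theta_m\in C_v\}$. It follows that on each product $C_{v_1}\times\dots\times C_{v_N}$, the mechanism equals a constant $y$ almost everywhere.

It remains to remove the null set. Suppose $\mu(\cdot,\theta_{-n})=y$ almost everywhere on $C_{v_n}$. Let $y'$ be its value at a generic $\theta_n\in C_{v_n}$. Strategyproofness gives
$$\theta_n^\top(y'-y)\ge0\ge x^\top(y'-y)$$
for almost every $x\in C_{v_n}$, and hence for every such $x$. A linear function that attains its maximum on an open set is zero, so $y'=y$.

Now suppose that $\mu=y$ for all generic $\theta_1,\dots,\theta_{n-1}$ and almost all $(\theta_n,\dots,\theta_N)$ in the respective cones. By Fubini's theorem and the previous paragraph, the same statement holds with $n+1$ in place of $n$. Induction completes the proof. ∎

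**Lemma 4.** *Let $\mu$ be strategyproof and unanimous. When agent $n$ crosses a $z$-wall $W$ from the negative to the positive side, the outcome changes by $J_n(W,s_{z,-n})\,a_z$. The coefficient is nonnegative and depends on the other agents only through their votes on $z$.*

*Proof.* Let $\Delta$ be the change, which is well defined by Lemma 3. Strategyproofness gives $x^\top\Delta\ge0$ on the positive chamber and $x^\top\Delta\le0$ on the negative one. So $x^\top\Delta=0$ on $W$, and $\Delta$ is a nonnegative multiple of $a_z$.

Suppose another agent crosses a $z'$-wall with $z'\ne z$. The mixed second difference of $\mu$ for the two crossings is a multiple of both $a_z$ and $a_{z'}$, so it vanishes. Thus $\Delta$ is unchanged. Any two chambers on the same side of $a_z^\perp$ are connected by crossings of this kind. ∎

### B.2 The Characterization

*Proof of Theorem 3.* Consensus with default $t$ is a voting-by-issues mechanism, so it is strategyproof and unanimous. It departs from the default only in directions that all agents prefer, so it is harm-free relative to $\sum_zt_za_z$. Every zonotope is a translate of an impact space, and every impact is the impact of some default. This proves both "if" statements.

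Conversely, let $\mu$ be strategyproof, unanimous and harm-free on $P$.

**Two opposed agents force the baseline.** Suppose two agents lie in opposite chambers $C$ and $-C$. By Lemma 3, we may give them types $x$ and $-x$, for any $x\in C$, without changing the outcome. Harm-freeness gives $x^\top(\mu-\psi_0)=0$ for all $x$ in the open set $C$. Hence $\mu=\psi_0$.

If $s_{z,-n}$ contains both signs, it can be realized with two of the other agents in opposite chambers. The outcome is then $\psi_0$ whatever agent $n$ reports. So $J_n(W,s_{z,-n})=0$ in this case.

**The remaining jumps are uniform.** Take agents $n\ne m$ and $z$-walls $W,W'$. Put all the other agents, of whom there is at least one, on the positive side of $a_z^\perp$. Let $n$ cross $W$ and $m$ cross $W'$, both in the positive direction. In either order, the first agent to cross faces a split vote and has no effect. Comparing the two orders gives
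$$J_n(W,\mathbf 1)=J_m(W',\mathbf 1).$$
Since $N\ge3$, all these numbers have a common value $\ell_z^+\ge0$.

Now put the other agents on the negative side. This time the second agent to cross has no effect, and all the numbers $J_n(W,-\mathbf 1)$ have a common value $\ell_z^-\ge0$.

**Summing the jumps.** We claim that
$$\mu(\theta)=\psi_0+\sum_z\big(\ell_z^+\,\mathbf 1\{s_z=\mathbf 1\}-\ell_z^-\,\mathbf 1\{s_z=-\mathbf 1\}\big)\,a_z.\tag{5}$$
The two sides have the same jump at every wall crossing. They also agree at a profile with two opposed agents. Wall crossings connect all profiles of chambers, so (5) follows.

By unanimity and (5), $P$ has the same support function as $\psi_0+\sum_z[-\ell_z^-,\ell_z^+]\,a_z$ at all generic types, and hence everywhere. So $P$ is a zonotope, which proves part 2.

If $P=\bar\Psi$, moving a common type across a $z$-wall changes the ideal vertex by $a_z$. Therefore $\ell_z^++\ell_z^-=1$. Put $t_z=\frac12-\ell_z^+\in[-\frac12,\frac12]$. Then (5) says that $\mu$ is consensus with default $t$, shifted by $\psi_0-\sum_zt_za_z$. Unanimity forces this shift to be zero, which proves part 1.

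**Two agents.** For a polytope $T$, let $v_T(x)$ be the vertex that maximizes $x^\top y$ over $y\in T$. On $P=T-T$, define
$$\mu(\theta_1,\theta_2)=v_T(\theta_1)-v_T(-\theta_2).$$
Agent 1 picks her favorite point of $T$ and agent 2 picks her favorite point of $-T$, so $\mu$ is strategyproof and unanimous. Each agent could obtain $0$ by reporting the negative of the other's type. Hence $\mu$ is harm-free relative to $0$.

If $T$ is a tetrahedron, then $P$ is an affine image of the cuboctahedron. It has triangular faces and is not a zonotope.

If $T$ is a triangle, then $P$ is a hexagonal impact space. Agent 1 changes the outcome when she crosses the outer normal ray of an edge of $T$, but not when she crosses the opposite ray. In a voting-by-issues mechanism these two jumps would be equal, so $\mu$ is not a consensus rule. ∎

*Proof of Proposition 2.* Fix $\theta$. Since $\bar\Psi$ is bounded, the terms with $m\ne n$ are bounded uniformly over agent $n$'s report. Applying the hypothesis at $(\tau\theta_n,\theta_{-n})$ for $\tau>0$ gives
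$$\lambda_n\tau\,\theta_n^\top\big(\mu(\tau\theta_n,\theta_{-n})-\psi_0\big)\ge-K,$$
with $K$ independent of $\tau$. By strategyproofness, $\theta_n^\top(\mu(\theta)-\psi_0)\ge-K/(\lambda_n\tau)$. Let $\tau\to\infty$. ∎

*Proof of Corollary 1.* In each of the four cases, every agent has a positive coefficient in at least one constraint of the form in Proposition 2. The mechanism is therefore harm-free relative to $\psi_0$, and Theorem 3 applies. ∎

*Proof of Proposition 3.* Suppose no three of the $a_z$ are linearly dependent, and let $\mu$ be strategyproof and unanimous. Consider two $z$-walls $W,W'$ that share a face of codimension two. That face lies in exactly one other hyperplane $a_{z'}^\perp$, so four chambers surround it. Moving agent $n$ once around it gives
$$\big(J_n(W,s_{z,-n})-J_n(W',s_{z,-n})\big)a_z+b\,a_{z'}=0$$
for some scalar $b$. The two jumps are therefore equal. Such adjacencies connect all $z$-walls, so $J_n$ is the same at all of them.

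Fix one $z$-wall, and place each agent in one of its two chambers according to a vote $s$. By Lemma 4, the outcome is $y+\frac12f_z(s)a_z$ for a fixed $y$ and a nondecreasing $f_z$. By unanimity, we can normalize so that $f_z(\pm\mathbf 1)=\pm1$. Then $\mu$ and $\frac12\sum_zf_z(s_z)a_z$ have the same jumps and agree at unanimous profiles, so they coincide.

Conversely, suppose $b_1a_1+b_2a_2+b_3a_3=0$ is a nontrivial dependence. No two of the vectors are parallel, so every $b_i$ is nonzero. Scale so that $|b_i|\le1$, and put $b_z=0$ for the other queries. Let $T$ be a triangle with edge vectors $b_ia_i$. Then $T-T=\sum_z|b_z|[-\frac12,\frac12]a_z$, so
$$\bar\Psi=T+Q,\qquad Q=-T+\sum_z(1-|b_z|)\,[-\tfrac12,\tfrac12]\,a_z .$$
The mechanism $v_T(\theta_1)+v_Q(\theta_2)$ is strategyproof and unanimous. Agent 1's jump is $|b_1|a_1$ at a wall in $a_1^\perp$ whose types expose the corresponding edge of $T$. It is zero at the opposite wall, whose types expose the third vertex. No voting-by-issues mechanism has this property. ∎
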